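# Approximation Thresholds for Assortment Optimization with Synergies between Product Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the synergistic multinomial logit model, offering one product can raise the preference weight of another. We group products into known categories and let a fixed directed graph specify which categories may raise which. For every such pattern, we determine the best fraction of the optimal expected profit that can be guaranteed in polynomial time, unless P = NP. For multiplicative synergy, it is the reciprocal of a fractional chromatic number derived from the pattern. For additive synergy, it is attained by rounding the sales-based linear program. The additive lower bounds use the recently announced factor-two hardness of vertex cover. We also show that the multiplicative problem is NP-hard on a star.

*Keywords:* Assortment optimization, synergy, multinomial logit model, hardness of approximation

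## 1. Introduction

Retailers often carry one product for the sake of another. A generic item makes an entry-level brand look better, and the entry-level brand does the same for a premium one. These effects have a direction, and they run between kinds of products. A retailer may know which kinds interact even when the interactions among individual products form a dense graph.

Lo and Topaloglu [9] model such effects by letting offered products raise one another's weights in the multinomial logit model (MNL). For additive synergy, they show that assortment optimization is NP-hard, solve it when the synergy graph has low treewidth, and give an exact sales-based linear program (SBLP) for paths. For multiplicative synergy, they solve paths, out-trees, and trees with few children per vertex. We ask how much of this tractability survives when the graph may be dense and only the directions of synergy are restricted.

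**Our Contributions:** A *pattern* is a fixed directed graph on product categories. Synergy may act between any two products, as long as it follows an arc of the pattern. We assume that categories are known, synergy never lowers a weight, and any assortment may be offered. For every pattern, we find the *threshold*: the best fraction of the optimal expected profit that a polynomial-time algorithm can guarantee, unless P = NP.

We treat both forms of synergy, with arbitrary profits as in [9] and with non-negative profits. Three of the four thresholds have closed forms in terms of a single conflict graph. The fourth is the value of an explicit linear program. Table 1 gives examples.

| Pattern | Multiplicative, non-negative profits | Multiplicative, arbitrary profits | Additive, either case |
|---|---|---|---|
| $1\to2$ | $1$ | $1$ | $1$ |
| $1\to2\to3$ | $1/2$ | $1/2$ | $1$ |
| $1\to2\to\cdots\to k$, $k\ge4$ | $1/3$ | $1/3$ | $2/3$ |
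| $k\ge3$ tiers, each raising all higher tiers | $0$ | $0$ | $2/(k-1)$ |
| Directed cycle of length $k\ge3$ | $\lfloor k/3\rfloor/k$ | $\lfloor k/3\rfloor/k$ | $2\lfloor k/3\rfloor/k$ |
| $1\to2\to3\leftarrow4\to5\leftarrow1$ | $1/2$ | $0$ | $1$ |
| Any pattern with a loop or two opposite arcs | $0$ | $0$ | $0$ |

*Table 1: Thresholds. A one means exact solvability. A zero means that every positive constant guarantee is NP-hard.*

Under additive synergy, rounding the SBLP attains the threshold for every pattern. Thus no polynomial-time strengthening of this linear program improves its worst-case guarantee by a constant, unless P = NP. Our additive hardness results rest on a vertex cover gap proved under the Unique Games Conjecture in [8], and without that assumption in the preprint [10]. Our multiplicative results use neither.

Finally, we show that the exponential dependence on the number of children in the multiplicative tree algorithm of [9] cannot be made polynomial unless P = NP.

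**Literature Review:** The closest work is [9], whose linear program builds on the SBLP of [4]. Multiplicative synergy amounts to pairwise shifts in utility, as in the halo model of [14]. NP-hardness and tractable cases for a logit model with such shifts appear in [13]. We know of no earlier thresholds for patterns of synergy.

Related objectives arise when customers buy several products. For a two-category model, [1] rounded the same type of half-integral relaxation to obtain a guarantee of 0.74, and showed that the relaxation cannot certify more than 0.75. They also approached its worst-case ratio by enumerating unions of product classes, an idea that we use in Section 5. For general bundles, [6] proved $n^{1-\epsilon}$ hardness and gave exact linear programs for certain sparse structures. Neither paper considers a direction of interaction.

Our additive results build on work on independent sets in $k$-colored graphs. [7] obtained a guarantee of $2/k$ by rounding one color class, and [3] proved this optimal assuming the vertex cover gap. We extend both arguments to a fractional objective in which rewards need pairs of products and conflicts depend on profits. Our multiplicative lower bound starts from the hypergraph gap of [2].

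**Organization:** Section 2 defines the conflict graph and states the main theorem. Section 3 treats multiplicative synergy, and Section 4 treats additive synergy through the SBLP. Section 5 covers additive synergy with non-negative profits, and multiplicative synergy on a star. Section 6 lists open questions. Proofs are in the appendices.

## 2. General Model and Thresholds

### 2.1. The Model

Product $i\in\{1,\dots,n\}$ has profit $r_i$ and base weight $u_i\ge0$. All data are rational. In an assortment $S$, product $i\in S$ has weight

$$
w_i(S)=u_i+\sum_{j\in S\setminus\{i\}}v_i^j
\qquad\text{or}\qquad
w_i(S)=u_i\prod_{j\in S\setminus\{i\}}v_i^j .
$$

The first form is *additive* and has $v_i^j\ge0$. The second is *multiplicative* and has $v_i^j\ge1$. We say that $j$ *raises* $i$ if the relevant inequality is strict. Let $w_i(S)=0$ for $i\notin S$, and define

$$
N(S)=\sum_i r_iw_i(S),\qquad W(S)=\sum_i w_i(S),\qquad \Pi(S)=\frac{N(S)}{1+W(S)}.
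$$

The optimal expected profit is $\delta^*=\max_S\Pi(S)\ge0$.

A *pattern* is a directed graph $T=(C,A)$, with loops allowed, in which every category lies on an arc. An instance *follows* $T$ if it comes with categories $c(i)\in C$ such that $(c(j),c(i))\in A$ whenever $j$ raises $i$. The pattern is fixed, so running times may depend arbitrarily on $T$.

An algorithm has *guarantee* $\gamma$ if it always returns $S$ with $\Pi(S)\ge\gamma\delta^*$. A class of instances has *threshold* $\gamma$ if a deterministic polynomial-time algorithm has guarantee $\gamma$ and every guarantee in $(\gamma,1]$ is NP-hard.

### 2.2. The Parametric Problem

As in [9], we work with

$$
F_\delta(S)=\sum_i(r_i-\delta)w_i(S). \tag{1}
$$

Product $i$ is *high* at $\delta$ if $r_i\ge\delta$, and *low* otherwise. Rearranging, and using $F_{\gamma\delta}\ge F_\delta$, gives the following.

**Claim 1.** *Let $\delta\ge0$ and $\gamma\in[0,1]$. Then $\Pi(S)\ge\delta$ if and only if $F_\delta(S)\ge\delta$. If $F_\delta(S)\ge\gamma\delta$, then $\Pi(S)\ge\gamma\delta$.*

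### 2.3. The Conflict Graph

A low product is worth offering only because it raises something else. It becomes more costly when another offered product raises it in turn. Accordingly, we say that arc $(s,m)\in A$ *disturbs* arc $(t,m')\in A$ if $(s,t)\in A$ or $(m,t)\in A$.

The *conflict graph* $\Gamma$ has vertex set $A$. Two arcs are adjacent if either disturbs the other, and an arc that disturbs itself has a loop. We form three more graphs by merging vertices of $\Gamma$:

- $\Gamma_{\rm tail}$ merges arcs with the same tail.
- $\Gamma_{\rm head}$ merges arcs with the same head.
- $\Gamma_{\rm both}$ merges by the equivalence relation generated by these two rules.

All edges are kept, so an edge within a merged class becomes a loop. An independent set contains no adjacent pair and no looped vertex.

Let $\chi_f$ denote the fractional chromatic number, with $\chi_f=\infty$ if there is a loop. We use two standard facts.

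1. For $0\le p\le1/\chi_f$, some random independent set contains each vertex with probability exactly $p$.
2. By linear programming duality, a loopless graph has rational vertex weights $\omega\ge0$ of total $\Omega=\chi_f$ under which every independent set weighs at most one. With a loop, such weights exist for arbitrarily large $\Omega$. We call them *dual weights*.

Our lower bounds use the following two problems, which are NP-hard for every fixed $\eta\in(0,1/4)$.

**(H1)** Given a hypergraph with non-negative rational vertex weights summing to one, decide whether some independent set weighs at least $1-\eta$ or all weigh at most $\eta$ [2, Section 4]. Here a set is independent if it contains no hyperedge.

**(H2)** Given a graph on $\nu$ vertices, decide whether some independent set has at least $(1/2-\eta)\nu$ vertices or all have at most $\eta\nu$. This is the main theorem of [10], and it follows from the Unique Games Conjecture by [8].

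**Theorem 2.** *Fix a pattern $T$. The instances that follow $T$ have the following thresholds.*

1. *Multiplicative synergy and non-negative profits: $1/\chi_f(\Gamma_{\rm head})$.*
2. *Multiplicative synergy and arbitrary profits: $1/\chi_f(\Gamma_{\rm both})$.*
3. *Additive synergy and arbitrary profits: $\alpha=\min\{1,2/\chi_f(\Gamma_{\rm tail})\}$.*
4. *Additive synergy and non-negative profits: the value $\beta$ of Problem (3), which depends only on $T$.*

*Hardness uses (H1) in parts 1 and 2, and (H2) in parts 3 and 4.*

**Corollary 3.** *With either assumption on profits, the multiplicative threshold is one if $T$ has no directed walk of two arcs, and at most $1/2$ otherwise. The additive threshold is one if $T$ has no directed walk of three arcs, and at most $2/3$ otherwise. The values in Table 1 hold.*

## 3. Optimal Guarantees under Multiplicative Synergy

We treat parts 1 and 2 of Theorem 2 together, with proofs in Appendix A. Let $\Gamma'=\Gamma_{\rm head}$ for non-negative profits and $\Gamma'=\Gamma_{\rm both}$ for arbitrary profits. Put $\rho=1/\chi_f(\Gamma')$. Each vertex of $\Gamma'$ is a set of arcs, which we call a *block*. For a block or a set of blocks, $\mathrm{tail}(\cdot)$ and $\mathrm{head}(\cdot)$ denote the sets of tails and heads of its arcs.

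### 3.1. A Supermodular Subproblem

Fix $\delta\ge0$ and an independent set $I$ of $\Gamma'$. Let $V_I$ contain all products with category in $\mathrm{tail}(I)$ and all high products with category in $\mathrm{head}(I)$. Within $V_I$, nothing raises a low product.

**Lemma 4.** *The function $F_\delta$ is supermodular on the subsets of $V_I$.*

We can therefore maximize it over these subsets in polynomial time [12]. One of these subproblems retains enough profit.

**Lemma 5.** *If $0\le\delta\le\rho\delta^*$, then $F_\delta(S)\ge\delta$ for some independent set $I$ and some $S\subseteq V_I$. Consequently, bisection on $\delta$ gives guarantee $\rho$ in polynomial time.*

### 3.2. A Matching Lower Bound

Large factors can make a weight negligible unless a whole list of products is offered. We use this to create both rewards and penalties.

Take a hypergraph from (H1) with vertex weights $p_a$, and dual weights $\omega$ on $\Gamma'$ of total $\Omega$. Let $K=0$ for non-negative profits and $K=\Omega$ for arbitrary profits. Let $d_B^+(s)$ and $d_B^-(m)$ count the arcs of block $B$ that leave $s$ and enter $m$. For each hypergraph vertex $a$ and each block $B$, we create a *unit* $(a,B)$. Units contain three kinds of products, defined using a large integer $M$.

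- **Promoters.** For each $s\in\mathrm{tail}(B)$, the unit has a product of category $s$, profit $-K$, and base weight $\eta p_ad_B^+(s)$. Nothing raises it.
- **Targets.** For each $m\in\mathrm{head}(B)$, the unit has a product of category $m$ and profit $Kd_B^-(m)+\omega_B/|\mathrm{head}(B)|$. It is raised by a factor $M$ by each promoter and guard of its unit whose category $s$ has $(s,m)\in B$. Its base weight is chosen so that it weighs $\eta p_a$ when all of these are offered.
- **Guards.** For each ordered pair $(B,B')$, possibly equal, such that an arc of $B$ disturbs an arc of $B'$, fix $(s,t)\in A$ with $s\in\mathrm{tail}(B)\cup\mathrm{head}(B)$ and $t\in\mathrm{tail}(B')$. For each hyperedge $E$, pick $a_E\in E$. Add to unit $(a_E,B')$ a product of category $t$, profit zero, and base weight $M^{1-2|E|}$. For each $a\in E$, one promoter or target of category $s$ in unit $(a,B)$ raises this guard by a factor $M^2$.

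We set $M=\lceil(g+1)/\eta\rceil$, where $g$ is the number of guards. The instance follows $T$ and has polynomial encoding length.

Guards make it hard to collect the rewards of conflicting blocks together. Promoters with negative profits make a unit worthwhile only as a whole, which explains why arbitrary profits lead to larger blocks.

**Lemma 6.** *Every guarantee $\gamma\in(\rho,1]$ is NP-hard.*

## 4. Sales-Based Linear Program for Additive Synergy

Proofs for this section are in Appendix B. A *term* $e$ is either a product $i$, with weight $v_e=u_i$, or a pair $(j,i)$ in which $j$ raises $i$, with weight $v_e=v_i^j$. In both cases $r_e=r_i$. We write $e\subseteq S$ if all products of $e$ are offered, so that $F_\delta(S)=\sum_{e\subseteq S}(r_e-\delta)v_e$. The SBLP is

$$
\begin{aligned}
\bar\delta=\max\ &\sum_e r_ev_ey_e\\
\text{s.t. }&y_0+\sum_e v_ey_e=1,\\
&0\le y_i\le y_0 &&\text{for all products } i,\\
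&\max\{0,y_i+y_j-y_0\}\le y_{ji}\le\min\{y_i,y_j\} &&\text{for all terms }(j,i),
\end{aligned}\tag{2}
$$

with $y_{ji}=y_{ij}$ when both terms exist. On a path, this is Problem (7) of [9] with rescaled variables. Each assortment gives a feasible point $y_0=1/(1+W(S))$, $y_e=y_0\mathbb 1[e\subseteq S]$, so $\bar\delta\ge\delta^*$. The *worst-case ratio* of a class is the infimum of $\delta^*/\bar\delta$ over its instances with $\bar\delta>0$.

Feasibility forces $y_0>0$. The map $\xi=y/y_0$ is a bijection onto the standard relaxation of the Boolean quadric polytope, and it preserves line segments. The extreme points of that relaxation are half-integral [11, Theorem 7]. Hence an optimal extreme point of Problem (2) has $\xi_i\in\{0,1/2,1\}$, and it satisfies $\sum_e(r_e-\bar\delta)v_e\xi_e=\bar\delta$.

### 4.1. Rounding

Classify products as high or low at $\bar\delta$. Call a term a *gain* if $r_e\ge\bar\delta$, and a *loss* otherwise. We identify the vertices of $\Gamma_{\rm tail}$ with the set $C^+$ of categories that have an outgoing arc. Two of them are adjacent exactly when a directed walk of one or two arcs joins them.

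Let $p=\alpha/2$. Draw an independent set $I$ of $\Gamma_{\rm tail}$ containing each vertex with probability $p$. Independently, toss a coin that shows heads with probability $p/(1-p)$. Offer product $i$ of category $t$ in exactly these cases:

- It is high and $\xi_i=1$.
- It is high, $\xi_i=1/2$, and no arc leads from $t$ into $I$.
- It is low, $\xi_i>0$, and $t\in I$.
- It is low, $\xi_i=1$, $t\in C^+$, and the coin shows heads.

**Lemma 7.** *The resulting assortment satisfies $\Pr[e\subseteq S]\ge\alpha\xi_e$ for every gain and $\Pr[e\subseteq S]\le\alpha\xi_e$ for every loss.*

Thus $\mathbb E F_{\bar\delta}(S)\ge\alpha\bar\delta$. By Claim 1, some outcome has $\Pi(S)\ge\alpha\bar\delta$, and we find it by enumeration. For $k\ge3$ tiers there are only $2(k-1)$ outcomes.

### 4.2. From Small Examples to Hardness

A *seed* is an additive instance on a product set $P$ that follows $T$, together with two sets.

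- A set $\Phi\subseteq P\times P$ of *forbidden* pairs $(j,i)$, each with $(c(j),c(i))\in A$ and $r_i\le0$. We allow $j=i$.
- A set $P_1\subseteq P$ whose products occur in no forbidden pair.

A subset of $P$ is *valid* if it contains no forbidden pair. The seed has *ratio* $\delta_0/\delta_1$ if $\delta_0>0$ is a rational upper bound on $\Pi$ over valid sets and

$$
\delta_1=\frac{N(P_1)+N(P)}{2+W(P_1)+W(P)}>0.
$$

**Lemma 8.** *Suppose a seed has ratio less than $\gamma\le1$. Among additive instances that follow $T$ and use only the seed's profit values, the worst-case ratio of Problem (2) is less than $\gamma$. By (H2), guarantee $\gamma$ is NP-hard on these instances.*

**Lemma 9.** *If $\alpha<\gamma\le1$, some seed with profits in $\{-1,1\}$ has ratio less than $\gamma$.*

These lemmas and the rounding give part 3 of Theorem 2.

**Theorem 10.** *For additive instances that follow $T$, with arbitrary profits, the worst-case ratio of the SBLP is exactly $\alpha$. By (H2), this is also the threshold.*

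## 5. Extensions

We first remove negative profits from the additive model. We then return to the multiplicative trees of [9]. Proofs are in Appendix C.

### 5.1. Additive Synergy with Non-negative Profits

With non-negative profits, a rounding may incur each loss with probability $\xi_e$ rather than $\alpha\xi_e$. We optimize over roundings of this kind.

A *type* is a triple in $C\times\{\text{high},\text{low}\}\times\{1/2,1\}$, whose last entry is its *value*. A *type term* is either a type $i$, or an ordered pair of types $(j,i)$ whose categories form an arc of $T$. It is a gain if $i$ is high and a loss otherwise. A loss pair is forbidden if both values are $1/2$. For every other type term, let $\ell_e$ be the smallest value among its types.

We optimize over probability distributions on sets $X$ of types that contain no forbidden pair:

$$
\begin{aligned}
\beta=\max\ &z\\
\text{s.t. }&\Pr[e\subseteq X]\ge z\ell_e&&\text{for all gains},\\
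&\Pr[e\subseteq X]\le\ell_e&&\text{for all losses that are not forbidden}.
\end{aligned}\tag{3}
$$

**Theorem 11.** *For additive instances that follow $T$, with non-negative profits, the worst-case ratio of the SBLP is exactly $\beta$. By (H2), this is also the threshold. Both statements remain true with profits restricted to $\{0,1\}$. Moreover,*

$$
\max\{\alpha,\,1/\chi_f(\Gamma)\}\le\beta\le\min\{1,\,2/\chi_f(\Gamma)\}.
$$

### 5.2. A Synergy Star

A pattern with two opposite arcs has threshold zero, so mutual synergy calls for a restriction on the product graph. A tree suffices in the additive model [9]. In the multiplicative model, the running time in [9, Lemma 11] has a factor $2^{3d}$ for trees with at most $d$ children per vertex. Without a bound on $d$, even the simplest tree is hard.

**Theorem 12.** *Suppose synergy is multiplicative and acts in both directions along the edges of a star. Finding an optimal assortment is NP-hard with non-negative profits. If the center may have negative profit, every positive constant guarantee is NP-hard.*

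## 6. Conclusion

Two questions remain open. We do not have a closed form for $\beta$ on every pattern, although Problem (3) computes it and Theorem 11 locates it within a factor of two. We also assumed that synergy never lowers a weight. Lo and Topaloglu allow such reductions in their extensions, and it would be useful to find the thresholds of patterns whose arcs carry signs.

## A. Multiplicative Synergy

*Proof of Lemma 4.* An arc from $\mathrm{tail}(I)\cup\mathrm{head}(I)$ into $\mathrm{tail}(I)$ would contradict independence. Hence no product of $V_I$ raises a product with category in $\mathrm{tail}(I)$, and the latter products contribute linearly to $F_\delta$.

Every other product $i\in V_I$ is high. In terms of the indicator vector $x$ of $S$, it contributes

$$
(r_i-\delta)u_ix_i\prod_{j\ne i}\bigl(1+(v_i^j-1)x_j\bigr).
$$

This is a non-negative combination of monomials, each of which is supermodular. □

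*Proof of Lemma 5.* Let $S^*$ be optimal and write $w_i^*=w_i(S^*)$. Draw an independent set $I$ containing each block with probability $\rho$, and put $S=S^*\cap V_I$. Then $w_i(S)\le w_i^*$. We claim that every $i\in S^*$ satisfies

$$
(r_i-\delta)\,\mathbb E w_i(S)\ge(\rho r_i-\delta)w_i^*. \tag{A.1}
$$

Suppose $i$ is high. If arcs enter $c(i)$, they all lie in one block. When that block is in $I$, the set $V_I$ contains $i$ and every product that raises it. If no arc enters $c(i)$, nothing raises $i$, and $i\in V_I$ whenever the block of a fixed outgoing arc is in $I$. In both cases $\mathbb Ew_i(S)\ge\rho w_i^*$. This gives (A.1), because $\rho(r_i-\delta)\ge\rho r_i-\delta$.

Suppose $i$ is low. If $r_i\ge0$, the left side of (A.1) is at least $(r_i-\delta)w_i^*$, which suffices. Otherwise $\Gamma'=\Gamma_{\rm both}$, so all arcs leaving $c(i)$ lie in one block. Then $\Pr[i\in V_I]\le\rho$, and the left side is at least $\rho(r_i-\delta)w_i^*$, which also suffices.

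Summing (A.1) gives

$$
\mathbb EF_\delta(S)\ge\rho\delta^*(1+W(S^*))-\delta W(S^*)\ge\delta.
$$

For the algorithm, maintain an interval $[\delta',\delta'']$ and an assortment $S$ with $\Pi(S)\ge\delta'$ and $\delta''>\rho\delta^*$. Start with $[0,1+\max_i|r_i|]$ and $S=\emptyset$. At the midpoint $\delta$, solve the subproblem for every independent set. If some solution has $F_\delta\ge\delta$, keep it and set $\delta'=\delta$. Otherwise $\delta>\rho\delta^*$, and we set $\delta''=\delta$.

All values $\Pi(S)$ and $\rho\delta^*$ are rational with denominators at most $2^L$, where $L$ is polynomial in the input length. Once the interval is shorter than $2^{-2L}$, we have $\Pi(S)>\rho\delta^*-2^{-2L}$, and hence $\Pi(S)\ge\rho\delta^*$. □

*Proof of Lemma 6.* Choose dual weights with $1/\Omega<\gamma$. Let $b$ be the number of blocks, and put $D=K|A|+\Omega$. Then every assortment has $N(S)\le\eta D$.

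Call a unit *complete* if all its products are offered. A complete unit $(a,B)$ contributes $\eta p_a\omega_B$ to $N$, because the terms in $K$ cancel. An offered guard *fires* if all products that raise it are offered. It weighs $M$ if it fires and at most $1/M$ otherwise.

Suppose the hypergraph has an independent set $J$ of weight at least $1-\eta$. Offer exactly the units $(a,B)$ with $a\in J$. Every hyperedge has a vertex outside $J$, so no guard fires. Promoters and targets weigh at most $2|A|\eta$ in total, and guards weigh at most $\eta$. Hence

$$
\delta^*\ge\frac{\eta\Omega(1-\eta)}{1+(2|A|+1)\eta}. \tag{A.2}
$$

Now suppose every independent set weighs at most $\eta$, and consider any assortment $S$. If a guard fires, then $\Pi(S)\le\eta D/M\le\eta^2D$. Assume from now on that none fires.

Call an offered target *saturated* if all products that raise it are offered. Unsaturated targets contribute at most $\eta D/M\le\eta^2D$ to $N$ in total. We show that, apart from these targets, an incomplete unit $(a,B)$ contributes at most zero.

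Let $Y$ be the set of categories of its saturated targets. Every promoter and guard raises a target in its own unit, so $Y\ne\mathrm{head}(B)$. If $Y$ is empty, the claim is immediate. Otherwise $B$ has several heads, so $\Gamma'=\Gamma_{\rm both}$ and $K=\Omega$.

Let $Z$ be the set of tails of arcs of $B$ entering $Y$. The unit's promoters with categories in $Z$ are offered. The arcs entering $Y$ form a non-empty proper subset of $B$ that is closed under sharing a head. By the definition of a block, this subset is not closed under sharing a tail. Therefore

$$
\sum_{s\in Z}d_B^+(s)\ge1+\sum_{m\in Y}d_B^-(m),
$$

and the contribution is at most $\eta p_a(\omega_B-K)\le0$.

It remains to count complete units. Suppose an arc of $B$ disturbs an arc of $B'$. The set of vertices $a$ for which both $(a,B)$ and $(a,B')$ are complete contains no hyperedge, since otherwise a guard would fire. This set therefore weighs at most $\eta$.

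Thus, outside a vertex set of weight at most $b^2\eta$, the blocks complete at $a$ form an independent set of $\Gamma'$, and their dual weight is at most one. Whether or not a guard fires, we obtain

$$
\Pi(S)\le\eta\bigl(1+(b^2\Omega+D)\eta\bigr). \tag{A.3}
$$

The ratio of the bound in (A.3) to the bound in (A.2) tends to $1/\Omega<\gamma$ as $\eta\to0$. For a small fixed rational $\eta$, guarantee $\gamma$ would therefore decide (H1). □

## B. Additive Synergy

*Proof of Lemma 7.* A term containing a product with $\xi_i=0$ has $\xi_e=0$ and is never offered. We disregard such products.

If $t\in I$, no walk of one or two arcs from $t$ ends in $I$. Thus every product of category $t$ is offered, and so is every high product in a category $m$ with $(t,m)\in A$. Note also that a low product with category in $C^+$ is offered with probability exactly $2p\xi_i=\alpha\xi_i$. Other low products are never offered.

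*Gains.* A high product $i$ is always offered if $\xi_i=1$ or $c(i)\notin C^+$. Otherwise it is offered with probability at least $p=\alpha\xi_i$.

A gain $(j,i)$ is offered whenever $c(j)\in I$, which has probability $p$. Since $\xi_{ji}\le\min\{\xi_i,\xi_j\}$, this suffices unless $\xi_i=\xi_j=1$. In that case $i$ is always offered and $j$ is offered with probability at least $\alpha$.

*Losses.* Single low products were handled above. Consider a loss $(j,i)$. If $\xi_j=1$, then $\xi_{ji}=\xi_i$, and the bound for $i$ applies.

If $\xi_j=1/2$, offering $j$ implies $c(i)\notin I$. For high $j$ this is the rounding rule, and for low $j$ it follows from independence. Hence the pair is never offered if $\xi_i=1/2$. If $\xi_i=1$, then $\xi_{ji}=1/2$, and offering the pair requires $c(i)\in C^+\setminus I$ and heads. This has probability at most $(1-p)\cdot p/(1-p)=\alpha\xi_{ji}$. □

*Proof of Lemma 8.* Let $D=\max\{1,\max_{X\subseteq P}N(X)\}$. Given a graph $G$ on $\nu$ vertices, place a copy of the seed at every vertex, with all base and synergy weights divided by $\nu$. Write $(i,a)$ for the copy of product $i$ at vertex $a$.

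For every $(j,i)\in\Phi$ and every ordered pair $(a,a')$ of adjacent vertices, let $(j,a)$ raise $(i,a')$ by $D/\delta_0$. Call these terms *heavy*. The new instance follows $T$.

Let $\mu\nu$ be the independence number of $G$. We claim that

$$
\delta^*\le\delta_0+|\Phi|D\mu. \tag{B.1}
$$

Heavy terms have non-positive profit, so $N(S)\le D$ for every $S$. If $S$ contains a heavy term, then $W(S)\ge D/\delta_0$ and $\Pi(S)\le\delta_0$.

Otherwise, let $S_a\subseteq P$ be the part of $S$ at vertex $a$. For each $(j,i)\in\Phi$, the set $\{a:j,i\in S_a\}$ is independent in $G$. Thus at most $|\Phi|\mu\nu$ parts are invalid. In the seed, a valid part satisfies $N(S_a)\le\delta_0(1+W(S_a))$, and any part satisfies $N(S_a)\le D$. Averaging gives $N(S)\le\delta_0(1+W(S))+|\Phi|D\mu$, which proves (B.1).

For the worst-case ratio, take $G$ complete. Set $\xi=1$ on copies of $P_1$ and $\xi=1/2$ on all other products. Give each pair within a copy the smaller of its two values, and give heavy terms the value zero. After normalization, this is feasible for Problem (2) with objective value $\delta_1$. By (B.1) with $\mu=1/\nu$, we have $\delta^*/\bar\delta<\gamma$ for large $\nu$.

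For hardness, take $G$ from (H2). Using disjoint copies, we may assume $\nu\ge1/\eta$. In the first case of (H2), there is an independent set $J$ of size $\lambda\nu$ with $\lambda\in[1/2-\eta,1/2]$. Offer $P$ at vertices of $J$ and $P_1$ elsewhere. No heavy term is offered, and the expected profit is

$$
\frac{\lambda N(P)+(1-\lambda)N(P_1)}{1+\lambda W(P)+(1-\lambda)W(P_1)}.
$$

This tends to $\delta_1$ as $\eta\to0$, uniformly in $G$. In the second case, $\delta^*\le\delta_0+|\Phi|D\eta$. Since $\delta_0<\gamma\delta_1$, guarantee $\gamma$ separates the two cases for small fixed $\eta$. □

*Proof of Lemma 9.* Take dual weights on $\Gamma_{\rm tail}$ with $2/\Omega<\gamma$, and a small rational $\sigma>0$. Let $d(s)$ be the out-degree of $s$ in $T$.

For each $s\in C^+$, create a product $s^-$ of category $s$, profit $-1$, and base weight $\sigma(\Omega d(s)-\omega_s)\ge0$. For each $m\in C$, create a product $m^+$ of category $m$, profit one, and base weight zero. For each $(s,m)\in A$, let $s^-$ raise $m^+$ by $\sigma\Omega$. Forbid every pair $(j,t^-)$ with $(c(j),t)\in A$, and let $P_1=\emptyset$. Then

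$$
N(X)=\sigma\sum_{s:\,s^-\in X}\Bigl(\omega_s-\Omega\,\bigl|\{m:(s,m)\in A,\ m^+\notin X\}\bigr|\Bigr).
$$

Call $s$ complete if $X$ contains $s^-$ and every $m^+$ with $(s,m)\in A$. The summand equals $\omega_s$ for complete $s$ and is non-positive otherwise.

A walk of one or two arcs between complete categories, possibly equal, produces a forbidden pair in $X$. For valid $X$, the complete categories are therefore independent in $\Gamma_{\rm tail}$, so $N(X)\le\sigma$. We may take $\delta_0=\sigma$.

Finally, $N(P)=\sigma\Omega$ and $W(P)\le2\sigma\Omega|A|$. The ratio of the seed is $(2+W(P))/\Omega$, which is less than $\gamma$ for small $\sigma$. □

## C. Other Proofs

*Proof of Theorem 11.* We give the algorithm, then a matching seed, and then the bounds on $\beta$.

*Algorithm.* Take an optimal extreme point of Problem (2). Give each product with $\xi_i>0$ the type determined by its category, its status at $\bar\delta$, and $\xi_i$. Draw $X$ from an optimal solution of Problem (3), and offer the products whose types lie in $X$.

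Among these products, a gain has $\xi_e\le\ell_e$. A loss either has forbidden type and is never offered, or has $\xi_e=\ell_e$. Thus gains occur with probability at least $\beta\xi_e$, and losses with probability at most $\xi_e$.

For a gain, $r_e-\beta\bar\delta\ge r_e-\bar\delta\ge0$. For a loss, $r_e\ge0$ gives $r_e-\beta\bar\delta\ge\beta(r_e-\bar\delta)$, whose right side is non-positive. Here $\beta\le1$ because some gain has $\ell_e=1$. It follows that

$$
\mathbb EF_{\beta\bar\delta}(S)\ge\beta\sum_e(r_e-\bar\delta)v_e\xi_e=\beta\bar\delta.
$$

Enumerating the sets $X$ therefore finds an assortment with $\Pi(S)\ge\beta\bar\delta$.

*Seed.* Duality for Problem (3) gives rational numbers $\lambda_e\ge0$ on the non-forbidden type terms, and a rational $\theta$, such that

$$
\sum_{\text{gains}}\lambda_e\ell_e=1,\qquad
\theta+\sum_{\text{losses}}\lambda_e\ell_e=\beta,\qquad
\lambda^+(X)-\lambda^-(X)\le\theta\quad\text{for all valid }X.
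$$

Here $\lambda^+(X)$ and $\lambda^-(X)$ sum $\lambda_e$ over the gains and the losses in $X$. The empty set shows that $\theta\ge0$. Take a small rational $\sigma>0$ and put $\theta'=\theta+\sigma$.

Use the types as the products of a seed, with the same forbidden pairs. Let $P_1$ be the types of value one. High types have profit one and low types have profit zero. Give each gain weight $\sigma\lambda_e$ and each non-forbidden loss weight $\lambda_e/\theta'$. The weight of a pair $(i,i)$ is added to the base weight of $i$. For valid $X$,

$$
N(X)=\sigma\lambda^+(X)\le\sigma(\theta'+\lambda^-(X))\le\sigma\theta'(1+W(X)),
$$

so we may take $\delta_0=\sigma\theta'$. Since $\ell_e=(1+\mathbb 1[e\subseteq P_1])/2$, we have

$$
\delta_1=\frac{\sigma}{1+\sigma+(\beta-\theta)/\theta'}.
$$

The ratio is $\theta'(1+\sigma)+\beta-\theta$, which tends to $\beta$ as $\sigma\to0$. Lemma 8 now gives the matching worst-case ratio and hardness.

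*Bounds.* The worst-case ratio cannot decrease on a subclass, so Theorem 10 gives $\beta\ge\alpha$.

For valid $X$, consider the arcs $(s,m)$ such that $X$ contains both $(s,\text{low},1/2)$ and $(m,\text{high},1/2)$. They form an independent set of $\Gamma$, since any disturbance among them gives a forbidden pair. Under an optimal distribution, each arc is included with probability at least $\beta/2$. Hence $\beta\le2/\chi_f(\Gamma)$.

Conversely, draw an independent set $I$ of $\Gamma$ containing each arc with probability $p=1/\chi_f(\Gamma)$. Let $X$ contain all types of value one. Independently, with probability $1/2$, add the types of value $1/2$ that have category in $\mathrm{tail}(I)$, or are high with category in $\mathrm{head}(I)$. The set $X$ is valid by independence.

Terms with $\ell_e=1$ always occur. Terms with $\ell_e=1/2$ occur with probability at most $1/2$, and the gains among them occur with probability at least $p/2$. Thus $\beta\ge p$. □

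*Proof of Theorem 12.* We reduce from subset sum [5]: given positive integers $a_1,\dots,a_n\le Q$, decide whether a subset sums to $Q$. Fix $\gamma\in(0,1]$. Let $\eta=1/(24Q^2)$ and choose an integer $M>3n/(\gamma\eta)$ of polynomial bit length.

Leaf $j$ has profit one and base weight $a_j/(QM)$. The center has profit $-1$ and raises every leaf by a factor $M$. Its base weight approximates $(1-3\eta/2)/e$, and leaf $j$ raises it by a factor approximating $e^{a_j/Q}$. We use rational upper approximations of polynomial bit length, with relative error at most $\eta/(10(n+1))$.

Let $t$ be the sum of $a_j/Q$ over offered leaves. If the center is offered, its weight $w_0$ satisfies

$$
(1-2\eta)e^{t-1}\le w_0\le(1-\eta)e^{t-1},
$$

and $N=t-w_0$. If the center is absent, then $N\le n/M<\gamma\eta/3$.

If a subset sums to $Q$, offering it with the center gives $t=1$, $N\ge\eta$ and $W\le2$. Hence $\delta^*\ge\eta/3$. Otherwise $|t-1|\ge1/Q$ for every assortment, so

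$$
1-te^{1-t}=\int_0^{t-1}xe^{-x}\,dx\ge\frac1{2eQ^2}>4\eta.
$$

Every assortment containing the center then has $N<0$, so $\delta^*<\gamma\eta/3$. Guarantee $\gamma$ separates the two cases.

For non-negative profits, add one to every profit and divide every base weight by $\eta$. The new function $F_1$ equals the old $N/\eta$. By Claim 1, the new optimum is at least one exactly when a subset sums to $Q$. □

*Proof of Corollary 3.* Merging vertices cannot decrease $\chi_f$. The graph $\Gamma$ has an edge or a loop exactly when $T$ has a directed walk of two arcs. This gives the multiplicative statement.

A walk of three arcs gives a triangle or a loop in $\Gamma$, so $\alpha\le\beta\le2/3$. Without such a walk, every edge of $\Gamma_{\rm tail}$ joins a category with no incoming arc to one with an incoming arc. Then $\Gamma_{\rm tail}$ is bipartite and $\alpha=\beta=1$.

It remains to check Table 1.

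- For a directed path or cycle, all four graphs equal the square of a path or cycle. Their fractional chromatic numbers are $\min\{k-1,3\}$ and $k/\lfloor k/3\rfloor$, respectively.
- For $k\ge3$ tiers, $\Gamma_{\rm tail}$ is complete on $k-1$ vertices, and the arcs $(t,k)$ form a clique of the same size in $\Gamma$. The arc $(1,3)$ disturbs $(2,3)$, so $\Gamma_{\rm head}$ and $\Gamma_{\rm both}$ have loops.
- In the five-category example, $\Gamma_{\rm head}$ is a path on three vertices and $\Gamma_{\rm both}$ is one looped vertex. There is no directed walk of three arcs.
- A loop or two opposite arcs in $T$ give a loop in $\Gamma$.

In every row $\alpha=\min\{1,2/\chi_f(\Gamma)\}$, so Theorem 11 gives $\beta=\alpha$. □
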